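# The price of precision in deep learning — Why training on $r$ random points takes $\log_2 r$ digits for every weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastounis, Hansen and Vlačić proved that ReLU networks of a fixed architecture can be forced to be unstable, and that no algorithm can always train them from inexact data. Both barriers rest on specially placed training points. We determine how much of them survives when the $r$ training points are uniformly random. Let $E$ be the number of weights of a sufficiently deep and wide architecture. With high probability there is a labelling which the architecture fits, but can no longer fit once one coordinate of one point is moved by $O(r^{-(E+1)})$. Consequently, every reliable training algorithm, even a randomised one, must read the data to $(E+1)\log_2 r-O(1)$ binary digits. We prove matching upper bounds, with no restriction on the size of the weights, so the exponent $E+1$ is exact. Whenever there are at least two hidden layers, all of width at least $N\ge 8$, the lower bounds hold with exponent at least $(1-15/N)E$. Finally, there is a phase transition: if $2E$ avoidable mistakes are tolerated, then $2\log_2 r+O(1)$ digits suffice.

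## 1. Introduction

Neural networks (NNs) are trained on data that are known only to finite precision. Bastounis, Hansen and Vlačić [3] found two barriers connected with this fact. First, there are classification problems on which every accurate network of a given architecture is unstable, although larger stable networks exist [3, Theorem 2.2]. Second, no algorithm can always compute the values of an approximate minimiser of the training cost, however many digits of the data it requests [3, Theorem 3.5].

In both proofs the training points lie on, or extremely close to, a line. One may hope that points in general position remove the difficulty. After all, $O(\log r)$ digits separate $r$ random points from one another, whatever network is to be trained. This raises the question:

> *How far can the barriers of instability and non-computability be extended to training points drawn at random?*

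### 1.1. Main theorems – The extent of the barriers on random data

The answer is governed by the number $E$ of weights. We state it here for deep and wide architectures.

**(I) Theorem 2.1.** Typical random points have a labelling for which accurate networks exist in the architecture, yet one perturbation of size $O(r^{-(E+1)})$ fools all of them. The exponent cannot be increased.

**(II) Theorem 3.2.** On random points training is computable, but its price is $(E+1)\log_2r+O(1)$ digits of precision. This many digits are necessary for some labelling, and sufficient for all labellings.

### 1.2. A phase transition in the tolerance

Generalised hardness of approximation [1, 3] concerns problems whose difficulty changes drastically with the requested accuracy. Theorem 3.2 exhibits such a change on random data. When every avoidable mistake counts, the coefficient of $\log_2r$ is $E+1$. When $2E$ avoidable mistakes are allowed, a vanishing fraction of the sample, it is at most $2$.

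## 2. Main Results I – Random data lie within $r^{-(E+1)}$ of a change in what can be fitted

Let $\mathcal{NN}_{\mathbf N,L}$ be the set of networks with activation $\rho(t)=\max(t,0)$ and dimensions $\mathbf N=(N_L=1,N_{L-1},\dots,N_1,N_0=d)$. Weights and biases are arbitrary real numbers. There are $H=L-1$ hidden layers, with least and greatest widths $N_{\min}$ and $N_{\max}$. Throughout, we assume
$$d\ge2,\qquad H\ge2,\qquad N_{\min}\ge8 .$$
The number of weights, not counting biases, is
$$E=\sum_{\ell=1}^LN_{\ell-1}N_\ell .$$
Call the architecture *deep and wide* if $H\ge8$ and $N_{\min}^2>324N_{\max}$. For constant width the second condition means width at least $325$. Set
$$
\tau=\begin{cases}E+1&\text{if the architecture is deep and wide,}\\[2pt]
1+(d-2)(N_1-6)+\displaystyle\sum_{\ell=2}^H(N_{\ell-1}-6)(N_\ell-6)&\text{otherwise.}\end{cases}
$$
In all cases $\tau\ge(1-15/N_{\min})E$.

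A network $\varphi$ gives a point $x$ the label $1$ if $\varphi(x)>0$, and the label $0$ otherwise. For $X=(x^1,\dots,x^r)\in(\mathbb R^d)^r$, let $\Lambda(X)\subset\{0,1\}^r$ be the set of labellings of $X$ produced by networks in $\mathcal{NN}_{\mathbf N,L}$.

**Theorem 2.1 (The scale of instability on random data).** *There is a constant $C$, depending only on the architecture, with the following property. Let $r\in\mathbb N$ and $\mathrm p\in(0,1)$, and let $X$ consist of $r$ independent uniform points of $[0,1]^d$.*

*(i) (A tiny perturbation destroys the fit.) With probability at least $1-\mathrm p-C/r$, there are $y\in\{0,1\}^r$ and $X'\in([0,1]^d)^r$, differing from $X$ in one coordinate of one point, such that*
$$y\in\Lambda(X),\qquad y\notin\Lambda(X'),\qquad \|X'-X\|_\infty\le \frac{C}{\mathrm p\,r^{\tau}} .$$

*(ii) (Smaller perturbations do not.) With probability at least $1-\mathrm p$,*
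$$\Lambda(X')=\Lambda(X)\quad\text{whenever}\quad\|X'-X\|_\infty\le\frac{\mathrm p}{C\,r^{E+1}} .$$

### 2.1. Interpreting Theorem 2.1

**(I) One perturbation fools every accurate network.** In part (i), each network that labels $X$ correctly must mislabel the moved point. The perturbation does not depend on the network or on how it was trained. By part (ii), the exponent $E+1$ is the best possible for such a perturbation.

**(II) The data are well separated, and stable networks exist.** With probability $1-O(r^{-2})$ the points are more than $4r^{-2}$ apart in $\ell^\infty$. For fixed $\mathrm p$ and large $r$, both $X$ and $X'$ are then well separated and stable in the sense of [3], for the nearest-neighbour classification function of $(X,y)$. The larger ReLU network
$$x\mapsto\sum_j y_j\,\rho\Big(1-r^2\sum_k\rho\big(|x_k-x^j_k|-r^{-2}\big)\Big)$$
equals $y_j$ on the ball of radius $r^{-2}$ about $x^j$.

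**(III) The scope of the result.** The points are random, but the labelling in (i) is chosen after the points. The architecture is fixed as $r$ grows, and we do not estimate $C$. For architectures that are not deep and wide, the exact exponent between $\tau$ and $E+1$ is left open.

## 3. Main Results II – Training takes $(E+1)\log_2r$ digits

### 3.1. Inexact input and reliable algorithms

We use the oracle model of [3]. An algorithm knows the architecture, the labels $y$ and a rational tolerance $\epsilon\ge0$. For any $k$ it may ask an oracle for a dyadic $X^k$ with $\|X^k-X\|_\infty\le2^{-k}$. The *number of digits read* is the largest $k$ requested.

Let $\mathcal R(v,y)=\frac1r\|v-y\|_2^2$, which for binary $v$ is the fraction of mistakes. The task is to output the training predictions of an approximate minimiser:
$$v\in\Lambda(X)\quad\text{with}\quad \mathcal R(v,y)\le\min_{v'\in\Lambda(X)}\mathcal R(v',y)+\epsilon. \tag{3.1}$$
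This is the problem of [3] for networks with thresholded output. Part (iv) below covers the problem without thresholding.

**Definition 3.1.** A randomised algorithm is *reliable* if, for every input and every oracle, it halts with an incorrect output with probability at most $1/3$. It is allowed to run forever.

### 3.2. Matching bounds on the precision

**Theorem 3.2 (The number of digits needed for training).** *There is a constant $C$, depending only on the architecture, such that the following holds for $r$, $\mathrm p$ and $X$ as in Theorem 2.1.*

*(i) (Lower bound.) Let $\epsilon<1/r$. With probability at least $1-\mathrm p-C/r$ there are a labelling $y$ and an oracle for $X$ on which every reliable algorithm has probability at most $1/3$ of solving (3.1) while reading at most*
$$\tau\log_2r-\log_2(1/\mathrm p)-C\quad\text{digits.}$$

*(ii) (Upper bound.) There is a Turing machine for (3.1) that never gives an incorrect output. With probability at least $1-\mathrm p$ it halts, for all $y$, all $\epsilon$ and all oracles, after reading at most*
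$$(E+1)\log_2r+\log_2(1/\mathrm p)+C\quad\text{digits.}$$

*(iii) (Phase transition.) For $\epsilon\ge2E/r$, the bound in (ii) improves to $2\log_2r+\log_2(1/\mathrm p)+C$.*

*(iv) (Real-valued output.) Part (i) also holds for the following task from [3]. Take the architecture $(1,1,1,N_H,\dots,N_0)$, any $\epsilon>0$ and any $\hat\epsilon\in(0,1/2)$. Take any nonnegative cost that vanishes exactly when $v=y$, and is at most $\epsilon$ only if $\|v-y\|_\infty\le\hat\epsilon$. The task is to compute the values of an $\epsilon$-minimiser on $X$ with $\ell^\infty$ error less than $1/4-\hat\epsilon/2$.*

**Remark 3.3.** The lower bounds use only the information supplied by the oracle, so they hold in any model of computation. The upper bounds concern precision and make no claim about running time.

## 4. Connection to previous work

**(i) Non-computability and instability.** The closest work is [3]. Further barriers to verifying robustness and to learning appear in [2, 6]. Exact training is $\exists\mathbb R$-complete [4], and training with weights of bounded bit length is studied in [10]. These results concern specially constructed inputs. We know of no earlier determination of the input precision needed to train a network with hidden layers on random points.

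**(ii) Condition.** Measuring condition by the inverse distance to ill-posedness follows Renegar [17]. Bastounis, Cucker and Hansen [1] bound in this way the digits read by a LASSO algorithm that never errs but may not halt. Definition 3.1 is a randomised version of their requirement.

**(iii) Order types of random points.** For linear classifiers, $\Lambda(X)$ is determined by the order type of $X$. Fabila-Monroy and Huemer [11] in the plane, and Cardinal, Fabila-Monroy and Hidalgo-Toscano [8] in $\mathbb R^d$, showed that rounding random points at any polynomial scale below $r^{-(d+1)}$ preserves the order type with high probability. Devillers, Duchon, Glisse and Goaoc [9] found the total number of bits needed in the plane, to first order. A linear classifier has $E=d$, so our exponent extends $d+1$ to deep networks. Our final union bound follows these works. For networks, however, the degeneracies are not given by explicit determinants, and it is not evident that any of them involves many points.

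**(iv) Functional dimension.** The count of parameters modulo rescaling is the expected functional dimension of [12]. It is attained for all architectures of width at least two [13]. Recovering neurons from the places where a network or its decision boundary bends goes back to [18, 7], and this idea underlies Lemma 5.4. A dimension count alone does not give our lower bound. For example, unions of $k$ intervals have $2k$ parameters, but their labellings change only when two points meet. We need a single constraint that involves $E+1$ points at once.

**(v) Proof techniques.** Composing folding maps is the method of [16, 20], and reversing one neuron to gain a linear piece appears in [19]. The semialgebraic tools are standard [5, 21]. For other lower bounds on stable fitting and on memorisation, expressed in network size, see [14, 15].

## 5. Proofs of the main results

### 5.1. Definitions and tools

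The letter $C$ denotes positive constants depending only on the architecture. We use the following facts.

- **(S1)** First-order definitions preserve semialgebraicity, and first-order sentences over the reals with rational coefficients are decidable. Semialgebraic maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty semialgebraic $S$. See [5, Chapters 1, 2 and 5].
- **(S2)** Let $\Gamma\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic. If its fibres $\Gamma_x$ over a semialgebraic set $B$ have dimension $k$, then the part of $\Gamma$ over $B$ has dimension $\dim B+k$. Moreover, $(\overline\Gamma)_x=\overline{\Gamma_x}$ outside a semialgebraic set of dimension less than $a$. Both statements follow from Hardt's triviality theorem [5, §9.3].
- **(S3)** A bounded semialgebraic set of dimension at most $k$ is covered by $O(\delta^{-k})$ balls of radius $\delta\le1$ [21, Chapter 5]. In particular, if it has positive codimension, its $\delta$-neighbourhood has volume $O(\delta)$.

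**Rescaling.** Write $\varphi_\theta$ for the network with parameters $\theta\in\mathbb R^{E+U+1}$, where $U$ is the number of hidden neurons. *Rescaling* a neuron multiplies its incoming weights and bias by $t>0$ and divides its outgoing weights, if any, by $t$. Rescaling a hidden neuron or the output neuron changes no labels.

**A compactification.** An *activation pattern* declares each hidden neuron active or inactive, replacing its $\rho$ by the identity or by zero. Let $I$ be the finite set of pairs consisting of a neuron, possibly the output, and a pattern for the earlier layers. For $\alpha\in I$ the corresponding preactivation is an affine function of $x$. Let $z_\alpha(\theta)$ be this function divided by the Euclidean norm of its coefficients, or $0$ if the function is zero. Put
$$z(\theta)=(z_\alpha(\theta))_{\alpha\in I},\qquad Z^\circ=\{z(\theta)\},\qquad Z=\overline{Z^\circ}.$$

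Rescaling does not change $z(\theta)$. Working upwards from the first layer, we can therefore normalise the incoming parameters of each neuron in layer $\ell$ to lie in $S^{N_{\ell-1}}\cup\{0\}$. By (S1), $Z$ is a compact semialgebraic set with
$$\dim Z\le E. \tag{5.1}$$

The signs of the numbers $z_\alpha(x)$ determine the active neurons layer by layer, and then the label of $x$. This rule defines a label $\chi(z,x)$ for every $z\in Z$. The *hyperplanes of $z$* are the zero sets of the nonconstant $z_\alpha$. Since $0$ is isolated from the unit sphere,
$$\chi\text{ is constant near }(z,x)\text{ if }x\text{ lies on no hyperplane of }z. \tag{5.2}$$

Finally, $D(\varphi,\psi)$ denotes the volume of the subset of $[0,1]^d$ that $\varphi$ and $\psi$ label differently. A *regular zero* of $\varphi$ is a zero at which no hidden preactivation vanishes and $\nabla_x\varphi\ne0$.

### 5.2. Lemmas common to the proofs of both theorems

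The first lemma says that a change in $\Lambda$ is always witnessed by at most $E+1$ points.

**Lemma 5.1.** *There are semialgebraic sets $\Sigma_k\subset(\mathbb R^d)^k$ of positive codimension, for $1\le k\le E+1$, such that for every $r$ the map $\Lambda$ is constant near any $X\in(\mathbb R^d)^r$ having no subtuple in any $\Sigma_k$.*

The second lemma produces an infinitesimal constraint that involves many points.

**Lemma 5.2.** *Some network $\varphi_{\theta_0}$ has distinct regular zeros $\xi_0,\dots,\xi_E\in(0,1)^d$ whose gradients $\nabla_\theta\varphi_{\theta_0}(\xi_i)$ have rank $E$, and whose linear relation, unique up to scale, has at least $\tau$ nonzero coefficients.*

The third lemma turns this into a constraint on all networks with nearly the same decision region, however different their parameters are.

**Lemma 5.3.** *There are an integer $c\ge\tau$, disjoint open cubes $P_0,\dots,P_{c-1}\subset(0,1)^d$, labels $y^*_0,\dots,y^*_{c-1}$, a network $\varphi^*$, a number $\omega>0$ and a smooth function $\Psi$ on $\prod_iP_i$ with the following properties.*

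*(a) $\Psi$ has a zero. For each $i$ there is a coordinate $t_i$ of the $i$th point, taken with a suitable sign, such that $\partial\Psi/\partial t_i\ge\omega$. Moreover, $\partial\Psi/\partial t_0=1$.*

*(b) If $\Psi(x_0,\dots,x_{c-1})>0$, then some network $\varphi$ with $D(\varphi,\varphi^*)<\omega/2$ gives each $x_i$ the label $y_i^*$.*

*(c) If $\Psi(x_0,\dots,x_{c-1})<0$, then no network $\varphi$ with $D(\varphi,\varphi^*)<\omega$ does so.*

#### 5.2.1. Proof of Lemma 5.1

Let $\Sigma_{E+1}$ consist of the tuples for which there is a $z\in Z$ such that each point of the tuple lies on a hyperplane of $z$. By (5.1),
$$\dim\Sigma_{E+1}\le E+(E+1)(d-1)=(E+1)d-1 .$$
For $k\le E$ and $v\in\{0,1\}^k$, put
$$\Gamma^v=\{(Y,z)\in(\mathbb R^d)^k\times Z^\circ:\ z\text{ labels }Y\text{ by }v\}.$$
Let $\Sigma_k$ be the union over $v$ of the exceptional sets in (S2) for $\Gamma^v$.

Suppose $X$ has no subtuple in these sets. If a network realises $y$ on $X$, then after slightly lowering its output bias it still does so and is nonzero at every $x^j$. Hence $\Lambda(X)\subset\Lambda(X')$ for $X'$ near $X$.

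Conversely, suppose $X^n\to X$ and $z^n\in Z^\circ$ labels $X^n$ by $y$. Pass to a subsequence with $z^n\to z\in Z$. Let $J$ index the points of $X$ that lie on hyperplanes of $z$. Then $|J|\le E$, and $(X_J,z)\in\overline{\Gamma^{y_J}}$. Since $X_J\notin\Sigma_{|J|}$, there are $z'\in Z^\circ$ arbitrarily close to $z$ that label $X_J$ by $y_J$. This is also true, trivially, if $J$ is empty.

For $j\notin J$, (5.2) gives $\chi(z',x^j)=\chi(z,x^j)=y_j$ when $z'$ is close enough to $z$. Thus $y\in\Lambda(X)$. There are finitely many labellings, so $\Lambda$ is constant near $X$. ∎

#### 5.2.2. Proof of Lemma 5.2

We build a network in which most neurons are rarely active. Most weights can then be arranged in a chain, in which each weight affects exactly two of the chosen zeros. This forces those zeros to enter a linear relation together. We then use the remaining freedom to bring in the other zeros. Steps 1–4 treat $d=2$.

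**Step 1: The network.** The function
$$g(t)=\rho(t+7)-7+2\rho(-t-1)-\tfrac32\rho(-t-3)$$
has four linear pieces. From right to left their slopes are $1,-1,\frac12,-\frac12$, and their interiors contain the zeros $0,-2,-5,-9$.

Put $n_\ell=N_\ell-6\ge2$. Choose distinct unit vectors $\nu_1,\dots,\nu_{n_\ell}$, in angular order, in the open positive quadrant. For large $\mu$ define
$$G_\ell(u)=\big(g(u_1),g(u_2)\big)-\mu\sum_{i=1}^{n_\ell}\nu_i\,\rho\big(\langle\nu_i,u\rangle-1\big),\qquad u\in\mathbb R^2 .$$
We call the six neurons in the first term *carriers* and the others *passengers*. The following sets of active neurons are called *letters*:

- the sixteen *plain* letters, given by a piece of $g$ in each coordinate, with no active passenger;
- the letters $\mathbf o\cup\{i\}$ and $\mathbf o\cup\{i,i+1\}$, where $\mathbf o$ is the plain letter of the two rightmost pieces and $i,i+1$ are passengers.

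The *cell* of a letter is the open set where its neurons have positive preactivation and all the others have negative preactivation. On each cell, $G_\ell$ is the restriction of an invertible affine map and has a zero.

For plain letters this is clear, because passengers are inactive in the nonpositive quadrant. For the other letters put $\gamma=\langle\nu_i,\nu_{i+1}\rangle$. The zeros are
$$\frac{\mu}{\mu-1}\,\nu_i\qquad\text{and}\qquad\frac{\mu}{\mu(1+\gamma)-1}\,(\nu_i+\nu_{i+1}).$$
They lie in the correct cells for large $\mu$, since $\langle\nu_j,\nu_i\rangle<1$ for $j\neq i$, and $\langle\nu_j,\nu_i+\nu_{i+1}\rangle<1+\gamma$ for $j\ne i,i+1$. The Jacobians have eigenvalues $1,1-\mu$ and $1-\mu(1\pm\gamma)$ respectively, which are nonzero for large $\mu$.

We record two combinatorial facts. First, the letters are connected by changes of a single neuron, and so are the plain letters. Second, each neuron $n$ belongs to a *square*: four letters obtained by switching $n$ and a second neuron independently, where the two neurons have nonparallel zero lines. For a carrier, the square can be taken to be plain.

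Choose an open disc $\mathbb B$ that contains all the zeros above and meets the zero line of every neuron. Choose $R$ so large that $RG_\ell$ maps the intersection of each cell with $\mathbb B$ onto a set containing $\mathbb B$. Define
$$\varphi_{\theta_0}(x)=\big\langle\kappa,\,(RG_H)\circ\dots\circ(RG_1)(x)\big\rangle ,$$
with $\kappa\ne0$ to be chosen.

A *word* $w$ consists of one letter for each hidden layer. Let $h_w(\theta,x)$ be the output under this activation pattern. It is polynomial in $\theta$ and affine in $x$, and we omit $\theta$ when $\theta=\theta_0$. Pulling back the origin through the prescribed cells shows that every word is the pattern of some regular zero.

Let $\beta_{w,n}$ be the derivative of $h_w$ with respect to the activation of neuron $n$. We choose $\kappa$ so that, for all words:

- **(G1)** every $\beta_{w,n}$ is nonzero;
- **(G2)** $h_w$ is nonzero at the common zero of any two nonparallel preactivations from one layer, computed under $w$.

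Each condition excludes finitely many directions of $\kappa$. For (G1) this follows from the invertibility of the affine pieces. For (G2), note that $h_w=\langle\kappa,T_w(\cdot)\rangle$ for an invertible affine map $T_w$, and no hidden preactivation vanishes at the unique zero of $T_w$.

**Step 2: Perturbations that preserve the boundary.** Put
$$V_w=\operatorname{span}\{\nabla_\theta h_w(x):h_w(x)=0\}.$$
A dot denotes differentiation at $\theta_0$ in a direction $\dot\theta$. We say that $\dot\theta$ *preserves* $w$ if $\dot\theta\perp V_w$, or equivalently $\dot h_w\in\mathbb Rh_w$.

The infinitesimal rescalings span the space of *trivial* perturbations, which preserve all words. This space has dimension $U+1$, because each neuron has nonzero incoming weights. Hence all $V_w$ lie in one space of dimension $E$.

A weight from a passenger to a passenger is called *free*. It is *active* in a word if both its endpoints are active. The number of free weights is $K=\sum_{\ell=2}^Hn_{\ell-1}n_\ell$. Layer $\ell$ is *clean* if $\dot\theta$ vanishes on its biases and on its incoming weights other than the free ones.

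**Lemma 5.4.** *Let $p$ be the preactivation, under a word $w$, of a neuron $n$ in hidden layer $\ell$, and fix a square for $n$. Suppose $\dot\theta$ preserves all words obtained from $w$ by replacing letter $\ell$ with a letter of the square and, if $\ell<H$, replacing letter $H$ with a plain letter. Then $\dot p\in\mathbb Rp$.*

*Proof.* Let $v$ and $v'$ be two such words that differ only in $n$, with $n$ active in $v'$. Then $h_{v'}-h_v=\beta_{v,n}\,p$ identically in $\theta$. Differentiate and restrict to the line $\{p=0\}$, on which $h_{v'}=h_v$. By (G1), $\dot p$ is a multiple of $h_v$ on this line.

Two of the available functions $h_v$ are linearly independent on the line. If $\ell=H$, this follows from (G2) by switching the second neuron of the square. If $\ell<H$, then by (G2) the outputs of a plain square in layer $H$ span all affine functions on the plane. So $\dot p$ vanishes on the line. ∎

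In the next lemma, layer $H+1$ is the output layer. Letters with index outside $1,\dots,H$ are ignored and count as plain.

**Lemma 5.5.** *Let $1\le\ell\le H+1$, and suppose the layers before $\ell$ are clean. Let $w$ be a word such that:*

1. *letter $\ell-2$ is plain, and $\dot\theta$ vanishes on the free weights active within the first $\ell-2$ layers of $w$;*
2. *$\dot\theta$ preserves all words obtained from $w$ by replacing letters $\ell-1$ and $\ell$ with any letters, at least one of them plain, and, if $\ell<H$, replacing letter $H$ with a plain letter.*

*Then layer $\ell$ can be made clean by subtracting infinitesimal rescalings of its neurons.*

*Proof.* Fix a neuron $n$ in layer $\ell$. If $\ell=1$, Lemma 5.4 says that the perturbation of its incoming parameters is a multiple of those parameters, and we subtract that multiple of the rescaling.

Let $\ell\ge2$. Let $A$ range over the plain letters of layer $\ell-1$ if $n$ is a passenger, and over all letters otherwise. Let $q_i$ be the preactivations of layer $\ell-1$ under $w$. Cleanliness and condition 1 give $\dot q_i=0$. With letter $A$ in layer $\ell-1$, the preactivation of $n$ and its derivative are
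$$p_A=b+\sum_{i\in A}a_iq_i,\qquad \dot p_A=\dot b+\sum_{i\in A}\dot a_iq_i ,$$
where $a_i$ and $b$ are the incoming weights and bias of $n$.

We have $\dot p_A=t_Ap_A$ for some scalar $t_A$. This follows from Lemma 5.4, or directly from condition 2 if $n$ is the output. If $A'=A\cup\{i\}$ with $i\notin A$, subtraction gives
$$(t_{A'}-t_A)\,p_A=(\dot a_i-t_{A'}a_i)\,q_i .$$
By the choice of $\mathbb B$ and $R$, the nonconstant function $p_A$ vanishes at a point corresponding to the cell of $A$. There $q_i\ne0$. Hence $\dot a_i=t_{A'}a_i$ and $t_{A'}=t_A$.

By connectedness all $t_A$ equal one number $t$. Each neuron $i$ whose weight $a_i$ is not free is switched in some such pair $A,A'$. So $\dot a_i=ta_i$ for all these $i$, and then $\dot b=tb$. Subtract $t$ times the rescaling of $n$. ∎

Call a word *basic* if it has no active free weight. Apply Lemma 5.5 for $\ell=1,\dots,H+1$ with $w=(\mathbf o,\dots,\mathbf o)$. This shows that a perturbation preserving all basic words is the sum of a trivial perturbation and one supported on the free weights. Therefore
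$$\dim\sum_{w\text{ basic}}V_w\ge E-K. \tag{5.3}$$

**Step 3: A chain through the free weights.** The free weights into layer $\ell$ form *block* $\ell$, for $2\le\ell\le H$. Row $m$ of this block consists of the weights from passengers $j=1,\dots,n_{\ell-1}$ to passenger $m$. List the free weights as $e_1,\dots,e_K$, block by block and row by row. In each block, start the first row at $j=n_{\ell-1}$ and reverse direction from one row to the next.

For $0\le i\le K$, define *link* $i$ to be $\{e_i,e_{i+1}\}$, omitting $e_0$ and $e_{K+1}$. A word is *admissible* for a link if its active free weights are exactly those of the link.

Each link has a *minimal* admissible word, obtained from $(\mathbf o,\dots,\mathbf o)$ by activating the endpoints of its weights. Indeed, two consecutive weights always share an endpoint. Their other endpoints are either adjacent passengers of one layer, or lie in the layers on either side of the shared endpoint.

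A *row link* consists of two weights of one row, say from $j$ and $j+1$ to $m$. In any admissible word, the corresponding gradient coordinates are $\beta_{w,m}(q_j(x),q_{j+1}(x))$. By (G1) and (G2), these vectors span $\mathbb R^2$ as $x$ ranges over the line $\{h_w=0\}$.

In each row, call the second, fourth, … row links *spare*, except for the last row link. The remaining row links cover the row. So, however admissible words are chosen for the links that are not spare,
$$\text{the sum of their spaces }V_w\text{ projects onto all }K\text{ free coordinates.} \tag{5.4}$$

We claim that there are words $w^0,\dots,w^K$, with $w^i$ admissible for link $i$, such that
$$\dim\sum_{i=0}^KV_{w^i}\ge\tau-1. \tag{5.5}$$
If the architecture is not deep and wide, take the minimal words and use (5.4).

**Step 4: Proof of (5.5) for deep and wide architectures.** Take the minimal words for the links that are not spare. Then go through the spare links one at a time. If some admissible word enlarges the sum of the spaces chosen so far, choose it. Otherwise choose the minimal word and call the link *saturated*. By (5.4), the number of spare links that are not saturated is at most
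$$E-K=2N_1+N_H+\sum_{\ell=2}^H(6N_{\ell-1}+6N_\ell-36)\le12HN_{\max}.$$
Each block has at least $(N_{\min}-6)(N_{\min}-9)/2\ge N_{\min}^2/3$ spare links.

There is an $\ell$ with $2\le\ell\le H-6$ such that blocks $\ell$ and $\ell+5$ both contain a saturated link. Otherwise, since each block belongs to at most two of these $H-7$ pairs, at least $\lceil(H-7)/2\rceil\ge H/9$ blocks would contain none. That would give $HN_{\min}^2/27\le12HN_{\max}$, contrary to assumption.

Let $w^-$ and $w^+$ be the minimal words of saturated links in blocks $\ell$ and $\ell+5$. Suppose $\dot\theta$ preserves $w^0,\dots,w^K$. By saturation it preserves every word admissible for either of these two links. We show in three stages that $\dot\theta$ is trivial.

First, apply Lemma 5.5 with $w^+$ to layers $1,\dots,\ell+2$. The modified words are admissible, because letter $\ell+3$ remains plain and $\ell+5<H$. These layers are now clean.

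Next, let the active free weights of $w^-$ be $a_{mj}$ and $a_{m,j+1}$. Under $w^-$, the preactivation of passenger $m$ in layer $\ell$ has derivative
$$q=\dot a_{mj}\,q_j+\dot a_{m,j+1}\,q_{j+1}.$$
The other active neurons of that layer have derivative zero. Consider a carrier in layer $\ell+1$ with preactivation $p$. Its weight from $m$ is nonzero, because both coordinates of $\nu_m$ are nonzero. So $\dot p$ is a nonzero constant times $q$. Lemma 5.4 gives $\dot p\in\mathbb Rp$. Taking two carriers with nonparallel lines, we get $q=0$, and hence $\dot a_{mj}=\dot a_{m,j+1}=0$.

Finally, apply Lemma 5.5 with $w^-$ to layers $\ell+3,\dots,H+1$. Condition 1 has just been checked, and the modified words are admissible because letter $\ell+1$ remains plain. All layers are now clean. What remains of $\dot\theta$ is supported on the free weights, so it vanishes by (5.4).

Thus the sum in (5.5) has dimension $E$.

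**Step 5: Higher input dimension.** For $d>2$ use the same network and words, with zero weights from $x_3,\dots,x_d$. Let $b_w\in\mathbb R^{N_1}$ be the gradient of $h_w$ in the first-layer biases. By (G1), its support is the first letter of $w$. The gradient in the weights from $x_k$ is $x_kb_w$, so
$$V_w=V_w^{\rm planar}\oplus(\mathbb Rb_w)^{d-2}.$$

Suppose every planar perturbation preserving a given set of words is trivial up to free weights. Then their vectors $b_w$ span $\mathbb R^{N_1}$. Indeed, a vector orthogonal to them defines a perturbation of the first-layer biases alone that preserves these words. But a trivial perturbation that fixes the first-layer weights also fixes the first-layer biases.

This proves (5.3) for all $d$, and (5.5) in the deep and wide case. In the other case, link $0$ and the links of the first row give $n_1$ independent vectors $b_w$, since each activates a new first-layer passenger. The dimension in (5.5) is then at least $K+(d-2)n_1=\tau-1$.

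**Step 6: The linear relation.** The regular zeros with pattern $w$ form a nonempty relatively open subset of $\{h_w=0\}$. Their gradients therefore span $V_w$. Choose regular zeros $\xi_0,\dots,\xi_K$ with patterns $w^0,\dots,w^K$. By (5.3), choose $E-K$ further regular zeros with basic patterns and independent gradients.

The gradients at the latter points have zero free coordinates. The gradient at $\xi_i$, for $i\le K$, has nonzero free coordinates exactly on link $i$. This bidiagonal structure shows that deleting any one of $\xi_0,\dots,\xi_K$ leaves $E$ independent gradients. All $E+1$ gradients lie in a space of dimension $E$. So they satisfy a unique relation, whose support $S$ contains $0,\dots,K$.

These properties persist when the points move slightly within their hyperplanes, and nonzero coefficients stay nonzero. Choose a nearby configuration that maximises $|S|$. Then $S$ is locally constant, and we may take the points to be distinct.

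Now move only $\xi_i$, for some $i\le K$. Its gradient stays in the span of the gradients indexed by $S\setminus\{i\}$. Hence $V_{w^i}$ lies in the span of the gradients indexed by $S$, which has dimension $|S|-1$. By (5.5), $|S|\ge\tau$.

An invertible affine change of the input moves all the points into $(0,1)^d$. It acts by an invertible linear map on the parameters, so it preserves the relation. ∎

#### 5.2.3. Proof of Lemma 5.3

**Step 1: The constraint for nearby parameters.** Start from Lemma 5.2, and let both $\theta_0$ and its regular zeros move slightly. The rank remains $E$, since it cannot drop locally and rescaling bounds it by $E$. Maximising the support again, we may assume that it is locally constant. After reindexing, the relation is
$$\sum_{i<c}\lambda_i\nabla_\theta\varphi_{\theta_0}(\xi_i)=0,\qquad\lambda_i\ne0,\quad c\ge\tau .$$
Let $y_i^*=1$ if $\lambda_i>0$, and $y_i^*=0$ otherwise.

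For $0\le i\le E$, let $h_i(\theta,x)$ be the output under the pattern of $\xi_i$. For $i<c$, write a point near $\xi_i$ as $(s_i,t_i)$, where $t_i$ is a signed coordinate with $\lambda_i\,\partial h_i/\partial t_i>0$. The hyperplane $\{h_i(\theta,\cdot)=0\}$ is then a graph $t_i=f_i(\theta,s_i)$, and points above it receive the label $y_i^*$.

Put $s=(s_0,\dots,s_{c-1})$. For all nearby $(\theta,s)$, the gradients $\nabla_\theta f_1,\dots,\nabla_\theta f_{c-1}$ are independent, and $\nabla_\theta f_0$ is a combination of them with negative coefficients. Hence
$$(\theta,s)\mapsto(f_1,\dots,f_{c-1},s) \tag{5.6}$$
is a submersion, and $f_0$ is constant on its local fibres. So locally $f_0=F(f_1,\dots,f_{c-1},s)$. Here $F$ is smooth on an open box, and its derivatives in the first $c-1$ arguments are negative and bounded away from zero. Define
$$\Psi=t_0-F(t_1,\dots,t_{c-1},s).$$

Choose small disjoint open cubes $Q_i\ni\xi_i$ in $(0,1)^d$, for $0\le i\le E$, and then a small open ball $O\ni\theta_0$, on which all these descriptions hold. We arrange that for $\theta\in O$ we have $\varphi_\theta=h_i(\theta,\cdot)$ on $Q_i$, and that the zero hyperplane meets $Q_i$. Monotonicity of $F$ gives, for $\theta\in O$ and points in these cubes,
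$$t_i\ge f_i(\theta,s_i)\ \text{ for all }i<c\quad\Longrightarrow\quad\Psi\ge0. \tag{5.7}$$

**Step 2: Choosing a generic network.** Let $\Phi(\theta)=(\Phi_0(\theta),\dots,\Phi_E(\theta))$ consist of the normalised affine functions $h_i(\theta,\cdot)$. A vector in the kernel of $d\Phi$ is orthogonal to the $E$ independent gradients at the zeros. So $\Phi$ maps every open ball in $O$ onto a semialgebraic set of dimension at least $E$. Put $M=\Phi(O)$.

A *selection* is a map $\pi$ on $Z$ of the form $\pi(z)=(\pm z_{\alpha_0},\dots,\pm z_{\alpha_E})$. There are finitely many selections. Let $B\subset Z$ be the union of the boundaries, relative to $Z$, of all the sets
$$\pi^{-1}(M),\qquad\{z_\alpha=z_{\alpha'}\},\qquad\{z_\alpha=-z_{\alpha'}\}.$$
Applying (S1) to these sets and their complements in $Z$, and using (5.1), we get $\dim B<E$. By (S2), the values at which a selection has an infinite fibre also form a set of dimension less than $E$.

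We can therefore choose $\theta^*\in O$, with every $z_\alpha(\theta^*)\neq0$, such that
$$Y=\{z\in Z:\pi(z)=\Phi(\theta^*)\text{ for some selection }\pi\}$$
is finite and disjoint from $B$. Put $\varphi^*=\varphi_{\theta^*}$. The map $z(\cdot)$ is continuous at $\theta^*$, so (5.2) gives $D(\varphi_\theta,\varphi^*)\to0$ as $\theta\to\theta^*$.

For each $i$ choose $\xi_i^*\in Q_i$ on the hyperplane $\{h_i(\theta^*,\cdot)=0\}$, and on no other hyperplane of any $z\in Y$.

**Step 3: Networks with distant parameters.**

**Claim.** *There is an $\omega>0$ with the following property. For every network $\psi$ with $D(\psi,\varphi^*)<\omega$, there is a $\theta\in O$ such that, for each $i$, the networks $\psi$ and $\varphi_\theta$ give the same label to every $x$ with $\|x-\xi_i^*\|_\infty<\omega$ and $h_i(\theta,x)\ne0$.*

Suppose not, and take counterexamples $\psi_n$ for $\omega=1/n$. Pass to a subsequence whose points $z^n\in Z^\circ$ converge to some $z\in Z$. By (5.2), $\chi(z,\cdot)$ agrees with the labelling of $\varphi^*$ almost everywhere in the unit cube. That labelling changes across $\{h_i(\theta^*,\cdot)=0\}$ inside $Q_i$, so this is a hyperplane of $z$.

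Hence $\pi(z)=\Phi(\theta^*)$ for some selection $\pi$. Thus $z\in Y$, and so $z\notin B$. For large $n$ this has two consequences:

- $\pi(z^n)=\Phi(\theta^n)$ for some $\theta^n\in O$;
- every identity $z_\alpha=\pm z_{\alpha'}$ that holds for $z$ also holds for $z^n$.

Fix a closed ball in $Q_i$ about $\xi_i^*$ that meets no other hyperplane of $z$. Each $z_\alpha$ is either zero, or of constant strict sign on this ball, or equal to $\pm\Phi_i(\theta^*)$. For large $n$, the function $z^n_\alpha$ is correspondingly zero, of the same strict sign, or equal to $\pm\Phi_i(\theta^n)$ with the same choice of sign.

Labels depend only on these signs. So within the ball, $\psi_n$ gives the label $1$ where $h_i(\theta^n,\cdot)>0$ and the label $0$ where $h_i(\theta^n,\cdot)<0$. This contradicts the choice of $\psi_n$ and proves the Claim.

**Step 4: Conclusion.** Decrease $\omega$ so that $\partial\Psi/\partial t_i\ge\omega$ for all $i<c$. Take small open cubes $P_i\subset Q_i$ about $\xi^*_i$, of radius less than $\omega$. Since $\Psi(\xi_0^*,\dots,\xi_{c-1}^*)=0$, part (a) holds.

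Suppose $D(\psi,\varphi^*)<\omega$ and $\psi$ gives the labels $y^*_i$ to points $x_i\in P_i$. The Claim provides $\theta\in O$ with $t_i\ge f_i(\theta,s_i)$ for all $i<c$. Then (5.7) gives $\Psi\ge0$, which proves (c).

Finally, suppose $\Psi(x_0,\dots,x_{c-1})>0$. The submersion (5.6) is an open map. If the $P_i$ are small enough, then for every sufficiently small $\zeta>0$ there is a $\theta\in O$ with
$$D(\varphi_\theta,\varphi^*)<\omega/2,\qquad f_i(\theta,s_i)=t_i-\zeta\quad(1\le i<c).$$
For small $\zeta$, continuity of $F$ also gives $f_0(\theta,s_0)<t_0$. This proves (b). ∎

### 5.3. Proof of Theorem 2.1

**Proof of (i): A tiny perturbation destroys the fit.** Use the objects of Lemma 5.3. We may assume $r\ge2c$, since smaller $r$ are covered by the term $C/r$.

First we show that the sample nearly determines the decision region. Divide $[0,1]^d$ into a fixed grid, so fine that the grid cubes meeting any $2|I|$ hyperplanes have total volume less than $\omega/2$. If $D(\varphi,\psi)\ge\omega/2$, the two networks then disagree on an entire grid cube. With probability at least $1-C/r$, every grid cube contains two sample points. On this event,
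$$\varphi,\psi\text{ agree on all but at most one sample point}\quad\Longrightarrow\quad D(\varphi,\psi)<\omega/2. \tag{5.8}$$

Next we find a nearly degenerate tuple. Take smaller cubes $P_i'$, centred at the components of a zero of $\Psi$, with closures in $P_i$. For $\delta$ at most a small constant $\delta_0$, put
$$\mathcal E_\delta=\Big\{x\in\prod_iP_i':0<\Psi(x)<\delta\Big\}.$$
By (a), this set has volume at least $\delta/C$. Also by (a), each section obtained by fixing all but one of the $c$ points has volume at most $C\delta$.

Let $T$ count the ordered $c$-tuples of distinct indices whose sample points lie in $\mathcal E_\delta$. Then $\mathbb ET\ge r^c\delta/C$. Disjoint tuples give independent events. Two different orderings of the same indices cannot both count, because the cubes are disjoint.

Each tuple overlaps at most $c^2r^{c-1}$ others. If an overlapping tuple contains a new index, the section bound shows that it counts with conditional probability at most $C\delta$. Hence
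$$\operatorname{Var}T\le(1+Cr^{c-1}\delta)\,\mathbb ET ,$$
and Chebyshev's inequality gives
$$\mathbb P(T=0)\le\frac{C}{r^c\delta}+\frac Cr .$$
Take $\delta=\min\{\delta_0,\,C/(\mathrm p\,r^c)\}$. After enlarging the constant, both (5.8) and $T\ge1$ hold with probability at least $1-\mathrm p-C/r$.

On this event choose a tuple in $\mathcal E_\delta$ and a network $\varphi$ as in (b). Let $y$ be the labelling of the whole sample by $\varphi$. Obtain $X'$ by decreasing the coordinate $t_0$ of the first point of the tuple by $\delta$. For small $\delta_0$ the new tuple lies in $\prod_iP_i$, and it has $\Psi<0$.

If a network $\psi$ realised $y$ on $X'$, then (5.8) would give $D(\psi,\varphi)<\omega/2$, and so $D(\psi,\varphi^*)<\omega$. This contradicts (c). Since $c\ge\tau$, part (i) follows.

**Proof of (ii): Smaller perturbations do not.** Let $\delta\le1$. By (S3) and a union bound, the probability that some subtuple of $X$ lies within $\delta$ of the corresponding $\Sigma_k$ is at most $Cr^{E+1}\delta$. Outside this event, Lemma 5.1 makes $\Lambda$ locally constant on the closed ball of radius $\delta$ about $X$. It is therefore constant on that ball. Take $\delta=\mathrm p/(Cr^{E+1})$. ∎

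### 5.4. Proof of Theorem 3.2

**Proof of (i): Lower bound.** Take $y$ and $X'$ from Theorem 2.1(i), and put $\delta=\|X'-X\|_\infty$. Let the oracle for $X$ round to the nearest multiple of $2^{-k}$. For $k\le\log_2(1/\delta)-1$ its answers are also valid for $X'$. Extend these answers to an oracle for $X'$.

As long as an algorithm makes no finer request, it behaves identically on the two inputs. Since $\epsilon<1/r$, the only correct output for $(X,y)$ is $y$. This output is incorrect for $(X',y)$. Reliability on $(X',y)$ therefore bounds by $1/3$ the probability of a correct output on $(X,y)$ within this precision. Finally, $\log_2(1/\delta)\ge\tau\log_2r-\log_2(1/\mathrm p)-C$.

**Proof of (ii): Upper bound.** For $k=1,2,\dots$, request $X^k$, and let $\mathcal B_k$ be the closed ball of radius $2^{-k}$ about it. Using (S1), compute
$$\Lambda_k^-=\bigcap_{X'\in\mathcal B_k}\Lambda(X'),\qquad\Lambda_k^+=\bigcup_{X'\in\mathcal B_k}\Lambda(X').$$
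If some $v\in\Lambda_k^-$ has $\mathcal R(v,y)\le\min_{\Lambda_k^+}\mathcal R(\cdot,y)+\epsilon$, output it and stop.

Any output is correct, because $\Lambda_k^-\subset\Lambda(X)\subset\Lambda_k^+$. The machine stops at the latest when $\Lambda$ is constant on the ball of radius $2^{1-k}$ about $X$. Theorem 2.1(ii) gives the bound.

**Proof of (iii): Phase transition.** Let $0<\eta<1$. Call $x$ *$\eta$-close* to $z\in Z$ if $|z_\alpha(x)|\le\eta$ for some $z_\alpha\ne0$. For fixed $z$, a uniform point is $\eta$-close with probability at most $C\eta$.

By (5.1) and (S3), $Z$ has an $\eta$-net of size at most $C\eta^{-E}$. A point of the cube that is $\eta$-close to $z$ is $C\eta$-close to the nearest point of the net. So the probability that some $z\in Z$ has $2E$ sample points that are $\eta$-close to it is at most
$$C\eta^{-E}\,r^{2E}\,\eta^{2E}=C(r^2\eta)^E .$$
This is at most $\mathrm p$ for $\eta=\mathrm p/(Cr^2)$, with $C$ large. Assume that the event does not occur, and let $2^{-k}\le\eta/C'$ for a sufficiently large constant $C'$.

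Let $v$ minimise the cost over $\Lambda^+_k$. It is realised by some $\varphi_\theta$ at some point of $\mathcal B_k$. Consider the networks $\varphi_\theta(\cdot+a)$ with $\|a\|_\infty\le\eta/(2d)$, which belong to the architecture. If $x^j$ is not $\eta$-close to $z(\theta)$, all of them give the $j$th point the label $v_j$ throughout $\mathcal B_k$.

Fewer than $2E$ indices remain. The fraction of shifts $a$ that bring one of these points within $2^{1-k}$ of a hyperplane of $z(\theta)$ is at most $C2^{-k}/\eta<1$. Any other shift gives a labelling that is constant on $\mathcal B_k$, and so lies in $\Lambda_k^-$. It differs from $v$ in fewer than $2E$ places. For $\epsilon\ge2E/r$ the machine therefore stops by stage $k$.

**Proof of (iv): Real-valued output.** Take $X$, $X'$ and $y$ as in (i). Choose $\varphi\in\mathcal{NN}_{\mathbf N,L}$ that realises $y$ on $X$ and is nonzero at each sample point. For large $t$, the network $\rho(1-\rho(-t\varphi))$ belongs to the enlarged architecture and takes exactly the values $y$. Every correct output for $X$ is therefore at distance less than $1/4+\hat\epsilon/2$ from $y$.

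Conversely, each network of the enlarged architecture is a monotone function of a network in $\mathcal{NN}_{\mathbf N,L}$. If its values on $X'$ were at distance less than $1/2$ from $y$, then the inner network, up to sign and an added constant, would realise $y$ on $X'$. This is impossible. So every correct output for $X'$ is at distance more than $1/4+\hat\epsilon/2$ from $y$.

The two inputs have no correct output in common, and the argument for (i) applies. ∎
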